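# One Auxiliary State Suffices to Immerse a Linear System with Quadratic Outputs When the Input Has Enough Bounded Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system of order $n$ with $q$ quadratic outputs is known to immerse into a linear time-varying (LTV) system with up to $n(n+1)/2$ auxiliary states. We show that one auxiliary state is enough if the input has sufficiently many bounded derivatives and the immersion may be periodic in time and use output injection. For a short enough period, the new system is uniformly observable whenever the full one is, so a Kalman-type observer still converges globally. For inputs with only $s$ bounded derivatives we give an explicit number of auxiliary states. We prove that it is minimal when some linearization is unobservable and a rank condition holds. For almost every system with homogeneous outputs, and with no more outputs than inputs or states, the minimum is exactly $\max\{1,\,n(n+1)/2-qs\}$.

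## I. Introduction

### A. Motivation

Squared ranges, squared speeds and energies are quadratic functions of the state. Estimating the state from such measurements leads to the model

$$\dot x=Ax+Bu,\qquad y_h=\tfrac12x^\top C_hx+d_h^\top x,\quad h=1,\dots,q, \tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^p$, and symmetric matrices $C_h$ that are not all zero.

Berkane, Theodosis, Hamel and Dimarogonas [1] immerse (1) into an LTV system by adjoining $N\le n(n+1)/2$ quadratic forms to the state. A Kalman-type observer then converges globally for every bounded input that makes the extended system uniformly observable. Generically $N=n(n+1)/2$, so the Riccati equation has about $n^4/8$ unknowns. We ask how many auxiliary states such an observer really needs.

### B. Literature Review

Immersion into state-affine systems goes back to Fliess and Kupka [2], and immersion up to output injection was studied in [3], [4]. Linear dynamics with polynomial outputs were treated in [5]. The construction of [1] extends that of [6], where the explicit observability conditions assume bounded derivatives of the input. The recent algebraic observers of [7] weaken the excitation requirement, but they lift to all monomials up to the degree of the output.

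One auxiliary state is known to suffice in special cases, such as a measured quadratic form that is conserved by the drift [8]. The time-varying transformations of [9] also apply to (1), but they are computed from the input and must be inverted online. Berkane [10] eliminates part of a cascade by derivative relations in order to test uniform observability, under regularity assumptions. We use related relations to remove states from the immersion itself.

We borrow several classical tools: modulating functions [11], [12], the Brunovský form [13], B-splines [14], system inversion [15], and switching through a list of candidates [16]. We are not aware of an earlier result that ties the dimension of an immersion to the smoothness of the input.

### C. Contributions

An *immersion with $r$ auxiliary states* is a continuous map $\Theta:[0,\infty)\times\mathbb R^n\to\mathbb R^r$, independent of the input, such that $z=(\Theta(t,x),x)$ satisfies

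$$\dot z=\mathcal Az+\mathcal Ky+b_1,\qquad \mathcal Ry+b_2=\mathcal Cz \tag{2}$$

along every trajectory of (1). The coefficients are locally bounded measurable functions of time. They may depend on the input in any way, but not on $x(0)$.

If $\mathcal A,\mathcal C$ are bounded and uniformly observable, the observer

$$\begin{aligned}\dot{\hat z}&=\mathcal A\hat z+\mathcal Ky+b_1+P\mathcal C^\top(\mathcal Ry+b_2-\mathcal C\hat z),\\ \dot P&=\mathcal AP+P\mathcal A^\top-P\mathcal C^\top\mathcal CP+I,\qquad P(0)>0,\end{aligned} \tag{3}$$

converges globally and exponentially [17], [18]. The immersion of [1] is the case where $\Theta$ is time-invariant, $\mathcal K=0$ and $\mathcal R=I$. Its minimality refers to that form, which (3) does not require.

The algorithm of [1] adds its states in $m$ layers of sizes $p_0,\dots,p_{m-1}$. We prove the following.

1. For every system (1) and inputs with $s$ bounded derivatives, the first $s$ layers can be saved: $\max\{1,\sum_{k\ge s}p_k\}$ auxiliary states suffice. Uniform observability is preserved if the period of the immersion is short enough (Theorem III.1). For $s\ge m$ one auxiliary state remains, and the Riccati equation has about $n^2/2$ unknowns.
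2. Under two assumptions on (1), no immersion with fewer states than our construction preserves observability for all these inputs (Theorem III.2). This bound covers arbitrary continuous maps $\Theta$.

## II. Notation

Let $\mathbb M_n$ be the space of real symmetric $n\times n$ matrices, and let $\mathbf L_A(Q)=QA+A^\top Q$, with iterates $\mathbf L_A^{[k]}$. Along (1), every smooth $Q(t)\in\mathbb M_n$ satisfies

$$\tfrac{d}{dt}\,\tfrac12x^\top Qx=\tfrac12x^\top\big(\dot Q+\mathbf L_A(Q)\big)x+(Bu)^\top Qx. \tag{4}$$

Let $D$ have rows $d_h^\top$. For $a\in\mathbb R^q$ put $C(a)=\sum_ha_hC_h$, so that $\tfrac12x^\top C(a)x=a^\top(y-Dx)$. Define

$$\mathcal W_k=\operatorname{span}\{\mathbf L_A^{[j]}(C_h): j\le k,\ h\le q\},\qquad p_k=\dim\mathcal W_k-\dim\mathcal W_{k-1},$$

with $\mathcal W_{-1}=\{0\}$. Let $m$ be the first index with $p_m=0$, and put $\mathcal W=\mathcal W_{m-1}$ and $N=\dim\mathcal W$. These are the integers computed by Algorithm 1 of [1].

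The norm of $W^{s,\infty}$ is $\|u\|_s=\max_{j\le s}\|u^{(j)}\|_{L^\infty}$. In particular, $s=0$ means bounded and measurable.

A *free solution* of (2) is a solution of $\dot z=\mathcal Az$, and its *output* is $\mathcal Cz$. The system is *observable* on an interval if only the zero free solution has zero output there. It is *uniformly observable* (UO) with constants $T,\delta>0$ if all free solutions satisfy

$$\int_t^{t+T}|\mathcal Cz|^2\ge\delta|z(t)|^2\qquad\text{for all }t\ge0.$$

## III. Immersion into an LTV System

### A. Single-Output Systems

We first explain the idea for $q=1$. Suppose that a matrix $Q(t)$ and a scalar $k(t)$ satisfy $\dot Q+\mathbf L_A(Q)=kC_1$. By (4), the variable $\xi=\frac12x^\top Q(t)x$ obeys

$$\dot\xi=k\,(y-Dx)+(Bu)^\top Qx.$$

No further quadratic form is needed to close this equation.

The equation for $Q$ is a controllable linear system on $\mathcal W$ with control $k$. Hence $Q$ can leave zero, return to zero, rest there, and repeat. During each rest we know that $\xi=0$, and this serves as a linear measurement. The main task is to show that these measurements retain observability.

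*Example 1:* Let $\dot x_1=x_2$, $\dot x_2=u$ and $y=\frac12|x_1|^2$. For any smooth function $\varphi$, the variable

$$\xi=\tfrac12\ddot\varphi\,|x_1|^2-\dot\varphi\,x_1^\top x_2+\varphi\,|x_2|^2$$

satisfies $\dot\xi=\varphi^{(3)}y-\dot\varphi\,u^\top x_1+2\varphi\,u^\top x_2$. If $\varphi$ is a periodic train of bumps, then $\xi=0$ between the bumps.

### B. Multi-Output Systems

We begin by arranging $\mathcal W$ into chains.

**Lemma III.1.** *There are integers $\nu_1,\dots,\nu_q\ge0$ with $\#\{i:\nu_i>k\}=p_k$, a basis $\{S_{i,l}:1\le l\le\nu_i\}$ of $\mathcal W$, and vectors $a_{i,l}\in\mathbb R^q$ such that $a_{1,0},\dots,a_{q,0}$ is a basis of $\mathbb R^q$ and*

$$\mathbf L_A(S_{i,l})=S_{i,l+1}+C(a_{i,l}),\qquad 0\le l\le\nu_i. \tag{5}$$

*Here $S_{i,l}=0$ for $l\notin\{1,\dots,\nu_i\}$.*

All lemmas are proved in the Appendix. Let $\zeta(x)\in\mathbb R^N$ have entries $\frac12x^\top S_{i,l}x$. Up to a constant change of coordinates, the extended system of [1] is

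$$\Sigma:\qquad\dot\zeta=\mathcal F\zeta+\mathcal G(x)u,\quad \dot x=Ax+Bu,\quad y=\mathcal H\zeta+Dx,$$

where $\mathcal G(x)$ has rows $x^\top S_{i,l}B$. By (5), every $\eta\in\mathbb R^N$ satisfies

$$(\mathcal F\eta)_{i,l}=\eta_{i,l+1}+a_{i,l}^\top\mathcal H\eta,\qquad0\le l\le\nu_i, \tag{6}$$

where entries outside a chain are again zero. In particular, the pair $(\mathcal F,\mathcal H)$ is observable.

Call an input *exciting* if it makes $\Sigma$ UO. This is the hypothesis of the observer in [1]. Let $\mathcal U_s(M,T,\delta)$ be the set of inputs with $\|u\|_s\le M$ for which $\Sigma$ is UO with constants $T,\delta$.

Let $\rho_i$ be the largest $l\le\nu_i$ such that $S_{i,j}B=0$ for all $j\le l$. Define

$$\kappa_i=\max\{0,\nu_i-\rho_i-s\},\qquad r_s=\max\Big\{1,\sum_i\kappa_i\Big\}\le\max\Big\{1,\sum_{k\ge s}p_k\Big\}. \tag{7}$$

Number the chains so that $\kappa_1$ is the largest.

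A *pulse* is a pair $(i,\varphi)$, where $\varphi$ is smooth and supported in a given compact interval, called its *slot*. To a pulse we attach

$$Q=\sum_{l=0}^{\nu_i}(-1)^{\nu_i-l}\varphi^{(\nu_i-l)}S_{i,l},\qquad k=\sum_{l=0}^{\nu_i}(-1)^{\nu_i-l}\varphi^{(\nu_i-l)}a_{i,l}. \tag{8}$$

Substituting (5) gives a telescoping sum, and $\dot Q+\mathbf L_A(Q)=C(k)$.

We now distribute pulses among $r_s$ *registers*, one for each auxiliary state. Fix a step $\tau>0$. Also fix nonzero smooth functions $\gamma_1,\dots,\gamma_q\ge0$ whose supports are disjoint intervals in $(0,1)$. Below, $j$ ranges over $\mathbb Z$.

*Case $\kappa_1=0$.* There is one register. It receives all the pulses $(i,\gamma_i(t/\tau-j))$.

*Case $\kappa_1\ge1$.* Let $\tau\le1/4$. Choose a smooth $\beta_1:\mathbb R\to[0,1]$, supported in $[\tau^2,\tau]$ and equal to $1$ on $[2\tau^2,\tau-\tau^2]$. Define $\beta_{\kappa+1}(t)=\tau^{-1}\int_{t-\tau}^t\beta_\kappa$.

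- A chain with $\kappa_i\ge1$ has $\kappa_i$ registers. The pulse $(i,\beta_{\kappa_i}(t-j\tau))$, with slot $[j\tau+\tau^2,(j+\kappa_i)\tau]$, goes to its register number $j\bmod\kappa_i$.
- A chain with $\kappa_i=0$ has no register of its own. Its pulses $(i,\gamma_i((t-j\kappa_1\tau)/\tau^2))$ go into the gaps of register $0$ of chain $1$.

In both cases, the slots of each register are disjoint and repeat periodically. For register $\ell$, let $Q_\ell$ and $k_\ell$ be the sums of (8) over its pulses. Let $\sigma_\ell(t)$ be the distance from $t$ to the union of its slots. By (4), the variables $\xi_\ell=\frac12x^\top Q_\ell(t)x$ satisfy

$$\Sigma_\tau:\qquad\begin{aligned}\dot\xi_\ell&=\big((Bu)^\top Q_\ell-k_\ell^\top D\big)x+k_\ell^\top y,\qquad \dot x=Ax+Bu,\\ 0&=\sigma_\ell\,\xi_\ell,\qquad \ell=1,\dots,r_s.\end{aligned}$$

This system has the form (2). The functions $Q_\ell,k_\ell,\sigma_\ell$ have a common period and do not depend on $u$. The next lemma says that a motion invisible to $\Sigma_\tau$ is almost invisible to $\Sigma$.

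**Lemma III.2.** *There are $c_1,c_2>0$, depending only on the system, $s$ and $T$, with the following property. Let $\tau\le c_1$, and let $\|u\|_s\le M$ on $I=[t_0,t_0+T]$. If $(\tilde\xi,\chi)$ is a free solution of $\Sigma_\tau$ with zero output on $I$, then $\Sigma$ has a free solution $(\eta,\chi)$ whose output $w$ satisfies*

$$|w(t)|\le c_2(1+M)\,\tau\,|\chi(t_0)|,\qquad t\in I.$$

**Theorem III.1.** *For every system (1) and every integer $s\ge0$, the system $\Sigma_\tau$ is an immersion with $r_s$ auxiliary states, and $r_s=1$ for $s\ge m$. There is $c>0$, depending only on the system, $s$ and $T$, such that if*

$$\tau\le c\,\min\Big\{1,\frac{\sqrt\delta}{1+M}\Big\}, \tag{9}$$

*then $\Sigma_\tau$ is UO for every $u\in\mathcal U_s(M,T,\delta)$, with constants independent of $u$. For these inputs, the observer (3) estimates $x$ globally and exponentially.*

*Proof.* Only uniform observability remains to be shown. Let $\mathcal X$ be the set of inputs on $[0,T]$ with $\|u\|_s\le M$ for which the observability Gramian of $\Sigma$ is at least $\delta I$. Apply an element of $\mathcal X$, translated, on a window $[t_0,t_0+T]$. Let $(\tilde\xi,\chi)$ be a free solution of $\Sigma_\tau$ with zero output there. Lemma III.2 gives

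$$\delta|\chi(t_0)|^2\le\int_{t_0}^{t_0+T}|w|^2\le Tc_2^2(1+M)^2\tau^2|\chi(t_0)|^2.$$

For small $c$ in (9), this forces $\chi=0$. Then $\tilde\xi$ is constant. Each $\sigma_\ell$ is positive somewhere in the window, so $\tilde\xi=0$. Hence the Gramian of $\Sigma_\tau$ on the window is positive definite.

In both systems, $u$ enters the free solutions only through integrals against continuous kernels. Their Gramians are therefore continuous under weak-$*$ convergence of bounded inputs. It follows that $\mathcal X$ is sequentially weak-$*$ compact. The Gramian of $\Sigma_\tau$ is jointly continuous in the element of $\mathcal X$ and in $t_0$ modulo the period. Its least eigenvalue thus has a positive minimum. ∎

For one auxiliary state, the next result shows that $\tau$ need not be small if the input is a sum of sinusoids. It also shows that $M,T,\delta$ need not be known. The proof is in the Appendix.

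**Proposition III.1.** *Let $\Sigma_\tau$ be the one-register system obtained for $s=m$.*

*(a) Fix a finite set of frequencies. For all $\tau>0$ outside a discrete set, $\Sigma_\tau$ is UO for every exciting trigonometric polynomial with these frequencies.*

*(b) There is a causal switched observer with $O(n^2)$ states that converges exponentially, after finitely many switches, for every $x(0)$ and every exciting $u\in W^{m,\infty}$.*

**Remark III.1.** For a generic system with $n=10$, one auxiliary state reduces the Riccati equation from $2145$ unknowns to $66$. The gains $k_\ell$ grow as $\tau$ decreases, and we make no claim about relative performance under noise.

### C. Minimality

Let $\Gamma(v)$ be the $q\times p$ matrix with rows $v^\top S_{i,\rho_i+1}B$. We use two assumptions.

**(A1)** The linearization of (1) is unobservable at some equilibrium $(\bar x,\bar u)$.

**(A2)** $\Gamma(v)$ has rank $q$ for every complex eigenvector $v$ of $A$.

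Assumption (A1) holds at the origin whenever $D=0$. Assumption (A2) is a relative degree condition. It implies $q\le p$ and $\rho_i<\nu_i$.

Under (A1), the real part of an unobservable mode gives a nonzero solution of $\dot\chi=A\chi$ such that

$$(C_h\bar x+d_h)^\top\chi(t)=0,\qquad\chi(t+T_0)=\alpha\chi(t) \tag{10}$$

for all $h$ and $t$, with some $T_0,\alpha>0$. We fix this $\chi$. The next lemma produces exciting inputs whose effect along $\chi$ can be imitated by a forcing term orthogonal to prescribed subspaces.

**Lemma III.3.** *Under (A1) and (A2), for every $s$ there is a nonempty class $\mathcal U_s(M,T,\delta)$ with the following property. Let $V(t)\subset\mathbb R^N$ be a measurable family of subspaces with $\dim V(t)<\sum_i\kappa_i$. Then there are an input $\bar u+\tilde u$ in the class and a locally bounded measurable $\omega(t)\perp V(t)$ such that the equations*

$$\dot\theta=\mathcal F\theta+\mathcal G(\chi)\tilde u-\omega,\qquad\mathcal H\theta=0 \tag{11}$$

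*have a solution on $[0,\infty)$ with $\theta(0)=0$.*

**Theorem III.2.** *Assume (A1) and (A2). For every $s\ge0$ there are $M,T,\delta$ with the following property. For any immersion with $r<r_s$ auxiliary states, some $u\in\mathcal U_s(M,T,\delta)$ makes (2) unobservable on every interval $[0,t_1]$. Under (A1) alone, an immersion with $r=0$ is unobservable for every input.*

*Proof.* Let $V(t)$ be the set of $\psi\in\mathbb R^N$ for which $\psi^\top\zeta(\cdot)$ is a linear combination of the components of $\Theta(t,\cdot)$ plus an affine function. The components of $\zeta$ are independent modulo affine functions, so $\dim V(t)\le r$. The family is measurable. Indeed, $V(t)$ is a projection of the solution space of countably many linear equations, one for each rational $x$, whose coefficients are continuous in $t$.

If $1\le r<r_s$, take $\tilde u,\omega,\theta$ from Lemma III.3. If $r=0$, then $V(t)=\{0\}$, and we take any $\tilde u$, with $\omega=\mathcal G(\chi)\tilde u$ and $\theta=0$.

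Let $\dot{\tilde x}=A\tilde x+B\tilde u$ with $\tilde x(0)=0$. Both $\bar x+\tilde x+\chi/2$ and $\bar x+\tilde x-\chi/2$ are trajectories for $u=\bar u+\tilde u$. By (10), their outputs differ by $\Delta y_h=\tilde x^\top C_h\chi$.

The vector $\eta$ with entries $\tilde x^\top S_{i,l}\chi$ satisfies $\dot\eta=\mathcal F\eta+\mathcal G(\chi)\tilde u$, $\eta(0)=0$ and $\mathcal H\eta=\Delta y$. Subtracting (11) gives

$$\Delta y(t')=\int_0^{t'}\mathcal He^{\mathcal F(t'-t)}\omega(t)\,dt. \tag{12}$$

Suppose that (2) is observable on $[0,t_1]$ for this input. By duality, some bounded $\mu$ steers $\dot\lambda=-\mathcal A^\top\lambda+\mathcal C^\top\mu$ from $\lambda(0)=(0,\chi(0))$ to $\lambda(t_1)=0$. Put $k=\mathcal K^\top\lambda+\mathcal R^\top\mu$. Differentiating $\lambda^\top z$ shows that every trajectory satisfies

$$\lambda(t)^\top z(t)=-\int_t^{t_1}\big(k^\top y+\lambda^\top b_1+\mu^\top b_2\big). \tag{13}$$

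Regard both sides as functions of $x(t)$, which ranges over $\mathbb R^n$. By the equations of $\Sigma$, the right side equals $-\psi(t)^\top\zeta(x(t))$ plus an affine function, where

$$\psi(t)=\int_t^{t_1}e^{\mathcal F^\top(t'-t)}\mathcal H^\top k(t')\,dt'.$$

Hence $\psi(t)\in V(t)$. Now subtract (13) at $t=0$ for the two trajectories above. By (12) and Fubini's theorem,

$$|\chi(0)|^2=-\int_0^{t_1}k^\top\Delta y=-\int_0^{t_1}\psi^\top\omega=0.$$

This is a contradiction. ∎

**Corollary III.1.** *Let $D=0$ and $q\le\min\{p,n\}$. For Lebesgue-almost every $(A,B,C_1,\dots,C_q)$ and every $s\ge0$, the least $r$ such that each class $\mathcal U_s(M,T,\delta)$ admits a UO immersion with $r$ auxiliary states is*

$$\max\{1,\ n(n+1)/2-qs\}.$$

*Proof.* For almost every $A$, both $A$ and $\mathbf L_A$ have simple spectrum. Then $\mathbf L_A$ has a cyclic vector $S\in\mathbb M_n$. The choice $C_h=\mathbf L_A^{[(h-1)k]}(S)$ gives $\dim\mathcal W_{k-1}=\min\{qk,n(n+1)/2\}$. This rank is maximal, so almost all $(C_h)$ attain it for every $k$.

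For each of the $n$ eigendirections $v$ of $A$, the map $S\mapsto Sv$ sends the complex symmetric matrices onto $\mathbb C^n$. The rows $v^\top C_hB$ are therefore independent for almost all real $(B,C_h)$. Since $S_{i,1}=-C(a_{i,0})$, this gives $\rho_i=0$ and (A2). Now apply (7) and both theorems. ∎

For these systems, the count of [1] is thus optimal for merely bounded inputs. Each bounded derivative saves exactly $q$ states, until one is left.

*Example 2:* The system of Example 1 has $\nu_1=3$ and $\rho_1=1$. Its eigenvectors are $v=(v_1,0)$, and $\Gamma(v)=v_1^\top\ne0$. The minimum is therefore two auxiliary states for bounded inputs, and one for bounded Lipschitz inputs. Three are used in [1].

*Example 3:* The range and airspeed system of [1, Example 3] has $(\nu_1,\nu_2)=(3,1)$ and $(\rho_1,\rho_2)=(1,0)$. For bounded Lipschitz inputs, its four auxiliary states reduce to one. This is minimal because (A1) holds.

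## IV. Conclusion

A periodic immersion with output injection lets input smoothness replace auxiliary states. With $m$ bounded derivatives, every system (1) has a Kalman-type observer built on a model of order $n+1$, under the excitation hypothesis of [1]. Under (A1) and (A2), our count is minimal for every $s$. We have not determined the exact minimum for rough inputs when these assumptions fail, in particular when $q>p$.

## Appendix

### A. Proof of Lemma III.1

The system $\dot Q=\mathbf L_A(Q)+C(a)$, with control $a$, is controllable on $\mathcal W$. Its controllability indices satisfy $\#\{i:\nu_i>k\}=p_k$. Brunovský's theorem [13] gives a linear feedback $\Phi:\mathcal W\to\mathbb R^q$ and a basis $v_1,\dots,v_q$ of $\mathbb R^q$ with the following properties, where $\mathbf M=\mathbf L_A+C\circ\Phi$. The matrices $S_{i,l}=\mathbf M^{[l-1]}(C(v_i))$, $1\le l\le\nu_i$, form a basis of $\mathcal W$, and $\mathbf M^{[\nu_i]}(C(v_i))=0$. Take $a_{i,0}=-v_i$ and $a_{i,l}=-\Phi(S_{i,l})$ for $l\ge1$. ∎

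### B. Proof of Lemma III.2

We may assume $|\chi(t_0)|=1$. Put $\bar M=1+M$. Implied constants depend only on the system, $s$ and $T$. Let $\mathcal I$ denote integration from $t_0$, and define

$$g_{i,l}=(Bu)^\top S_{i,l}\chi-a_{i,l}^\top D\chi,\qquad f_i=\sum_{l=0}^{\nu_i}\mathcal I^lg_{i,l}.$$

The input does not appear in $g_{i,l}$ for $l\le\rho_i$. Hence $\|f_i\|_{\rho_i+s+1}=O(\bar M)$ on $I$.

Let $(i,\varphi)$ be a pulse of register $\ell$ whose slot lies in the interior of $I$. Since the output is zero, $\tilde\xi_\ell$ vanishes at both ends of the slot. On the slot, its derivative is $\sum_l(-1)^{\nu_i-l}\varphi^{(\nu_i-l)}g_{i,l}$. Integration by parts gives

$$\int\varphi^{(\nu_i)}f_i=0. \tag{14}$$

We claim that there are polynomials $\pi_i$ of degree less than $\nu_i$, with $\pi_i=0$ if $\nu_i=0$, such that

$$\sup_I|f_i-\pi_i|=O(\bar M\tau). \tag{15}$$

*Suppose $\kappa_i=0$.* Then $f_i^{(\nu_i)}$ is Lipschitz with constant $O(\bar M)$. By (14) and $\varphi\ge0$, it has a zero in every interior slot of chain $i$. For small $\tau$, each point of $I$ is within $O(\tau)$ of such a zero. Thus $f_i^{(\nu_i)}=O(\bar M\tau)$, and Taylor's formula gives (15).

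*Suppose $\kappa=\kappa_i\ge1$.* Then $F=f_i^{(\nu_i-\kappa)}$ has $\|F\|_1=O(\bar M)$. Let $j_0\tau,\dots,j_1\tau$ be the multiples of $\tau$ in the interior of $I$, and put

$$b_j=\int\beta_1(t-j\tau)\dot F(t)\,dt,\qquad j_0\le j<j_1.$$

The definition of $\beta_\kappa$ gives

$$\beta_\kappa^{(\kappa-1)}(t)=\tau^{1-\kappa}\sum_{j=0}^{\kappa-1}(-1)^j\binom{\kappa-1}{j}\beta_1(t-j\tau).$$

After integration by parts, (14) therefore says that the differences of order $\kappa-1$ of $(b_j)$ vanish. Hence some polynomial $\pi$ of degree less than $\kappa$ satisfies

$$\pi(j\tau)=F(j_0\tau)+b_{j_0}+\dots+b_{j-1},\qquad j_0\le j\le j_1.$$

Since $\int_0^\tau(1-\beta_1)\le3\tau^2$, we have $F((j+1)\tau)-F(j\tau)-b_j=O(\bar M\tau^2)$. Summing at most $T/\tau$ such terms gives $F-\pi=O(\bar M\tau)$ on the grid.

In particular, $\pi=O(\bar M)$ on the grid. For small $\tau$, the grid contains $\kappa$ points at mutual distance at least $T/(2\kappa)$. Lagrange interpolation at these points gives $\dot\pi=O(\bar M)$ on $I$. Thus $F-\pi=O(\bar M\tau)$ on all of $I$. Integrating $\nu_i-\kappa$ times proves (15).

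Now take the free solution $(\eta,\chi)$ of $\Sigma$ with $\eta_{i,l}(t_0)=-\pi_i^{(l-1)}(t_0)$. By (6), its output $w=\mathcal H\eta+D\chi$ satisfies

$$\dot\eta_{i,l}=\eta_{i,l+1}+a_{i,l}^\top w+g_{i,l},\qquad0\le l\le\nu_i,$$

with $\eta_{i,0}=\eta_{i,\nu_i+1}=0$. Integrating along each chain yields

$$a_{i,0}^\top w+\sum_{l=1}^{\nu_i}\mathcal I^l(a_{i,l}^\top w)=\pi_i-f_i. \tag{16}$$

The vectors $a_{i,0}$ form a basis. Gronwall's inequality and (15) therefore give $w=O(\bar M\tau)$. ∎

### C. Proof of Proposition III.1

(a) Enlarge the frequency set $\Omega$ so that it is symmetric and contains $0$. Put $\Lambda=\operatorname{spec}(A)+\mathrm i\Omega$. In the notation of Appendix B, each $f_i^{(\nu_i)}$ lies in the space $\mathcal E$ spanned by $t^je^{\lambda t}$ with $j<n$ and $\lambda\in\Lambda$.

Exclude those $\tau$ for which $\int\gamma_i(t)e^{\lambda\tau t}dt=0$ for some $i$ and $\lambda\in\Lambda$. Also exclude those for which $e^{\lambda\tau}=e^{\lambda'\tau}$ with distinct $\lambda,\lambda'\in\Lambda$. The excluded values are zeros of finitely many nonzero entire functions, so they form a discrete set.

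For the remaining $\tau$, the map $f\mapsto\int\gamma_i(t/\tau)f(\cdot+t)\,dt$ is triangular and invertible on $\mathcal E$. Moreover, an element of $\mathcal E$ that vanishes at $n|\Lambda|$ consecutive multiples of $\tau$ is zero. On a sufficiently long window of fixed length, (14) thus gives $f_i^{(\nu_i)}=0$. Taking $\pi_i=f_i$ in (16) gives $w=0$, and hence $\chi=0$.

Conclude as in Theorem III.1, with $\mathcal X$ replaced by the closure of the forward translates of $u$. This set is compact. Its elements are trigonometric polynomials with frequencies in $\Omega$ and the same excitation constants as $u$.

(b) We switch through a list, as in [16]. Enumerate all triples $(\tau_j,T_j,\delta_j)$ for which $1/\tau_j$, $T_j$ and $1/\delta_j$ are positive integers. At stage $j$, restart (3) for $\Sigma_{\tau_j}$ and compute the Gramian of $\Sigma_{\tau_j}$ on consecutive windows of length $T_j$. This takes $O(n^2)$ states. Pass to stage $j+1$ as soon as a Gramian fails to be at least $\delta_jI$.

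By Theorem III.1, some triple never fails, so the switching stops. In the last stage, every window of length $2T_j$ contains a successful test window. The system is therefore UO from then on, and (3) converges. ∎

### D. Proof of Lemma III.3

*Step 1: choice of intervals.* Let $\chi'$ be any nonzero solution of $\dot\chi'=A\chi'$. Write $\chi'(t)=\sum_\lambda e^{\lambda t}P_\lambda(t)$ with nonzero polynomials $P_\lambda$. Their leading coefficients are eigenvectors of $A$. Along a complex ray on which the numbers $\operatorname{Re}(\lambda t)$ are distinct, a scalar multiple of $\chi'(t)$ converges to an eigenvector.

The $q\times q$ minors of $\Gamma$ are homogeneous polynomials. By (A2), they cannot all vanish identically along $\chi'$. By analyticity, $\Gamma(\chi'(t))$ has rank $q$ for all real $t$ outside a discrete set.

Hence there are $t>0$ and $E\in\mathbb R^{p\times q}$ such that $\Gamma(\chi(t))E$ and $\Gamma(\chi'(t))E$ are both invertible. This persists for nearby $t$ and $\chi'(0)$. By compactness of the unit sphere, we obtain finitely many pairs $(J,E)$, with $J\subset(0,\infty)$ a compact interval of positive length, such that:

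- $\Gamma(\chi)E$ is invertible on $J$ for every pair;
- for each $\chi'\ne0$, $\Gamma(\chi')E$ is invertible on $J$ for at least one pair.

Shrink the intervals so that they are disjoint. Choose a multiple $T_1$ of $T_0$ to the right of all of them.

*Step 2: inversion.* Fix a pair $(J,E)$ and set $\tilde u=Ev$ on $J$. Let $\omega$ take values in

$$Z=\{\omega\in\mathbb R^N:\omega_{i,l}=0\text{ for }l\le\rho_i+s\},\qquad\dim Z=\sum_i\kappa_i.$$

Write $\theta_{[j]}=(\theta_{i,\rho_i+1+j})_{i\le q}$, and define $\omega_{[j]}$ in the same way. Let $\Gamma_j(t)$ have rows $\chi^\top S_{i,\rho_i+1+j}BE$.

By (6), $\mathcal H\theta=0$ is equivalent to $\theta_{i,1}=0$ for all $i$. Therefore (11) holds on $J$ if and only if $\theta_{i,l}=0$ for $l\le\rho_i+1$ and

$$v=\Gamma_0^{-1}(\omega_{[0]}-\theta_{[1]}),\qquad\dot\theta_{[j]}=\theta_{[j+1]}+\Gamma_jv-\omega_{[j]}\quad(j\ge1). \tag{17}$$

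With $\theta=0$ at the left end of $J$, these equations determine $(\theta,v)$ linearly and weak-$*$ continuously from $\omega$.

We have $\omega_{[j]}=0$ for $j<s$. By induction, for $j<s$ the derivative $v^{(j)}$ is a combination of $\theta_{[1]},\dots,\theta_{[j+1]}$ with smooth coefficients. Suppose that $\theta$ also vanishes at the right end of $J$. Then the extension of $v$ by zero lies in $W^{s,\infty}$, with norm $O(\|\omega\|_0)$.

*Step 3: choice of $\omega$.* Fix disjoint closed intervals $J_0,\dots,J_N$ of common length $\epsilon$ in the interior of $J$. Let $\mathcal O_J$ be the set of measurable $Z$-valued functions $\omega$, supported in their union, for which $\theta$ vanishes at the right end of $J$ and

$$|e^{-\mathcal Ft}\omega(t)|\le1,\qquad\max_j\Big|\int_{J_j}e^{-\mathcal Ft}\omega(t)\,dt\Big|\ge\frac\epsilon N. \tag{18}$$

This set is sequentially weak-$*$ compact and does not depend on $V$.

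It contains an element orthogonal to $V(t)$ at each time. Indeed, $Z\cap V(t)^\perp\ne\{0\}$ by dimension. Select a measurable $\omega_*(t)$ in this space with $|e^{-\mathcal Ft}\omega_*(t)|=1$, for instance by rescaling the first nonzero column of its orthogonal projector. On each $J_j$, some coordinate of $e^{-\mathcal Ft}\omega_*$ has $L^1$ norm at least $\epsilon/N$. Change the sign of $\omega_*$ pointwise so that this coordinate is nonnegative. Put $\omega=c_j\omega_*$ on $J_j$. The terminal condition imposes at most $N$ homogeneous linear equations on $c_0,\dots,c_N$. It thus has a solution with $\max_j|c_j|=1$, and then (18) holds.

Every $\omega\in\mathcal O_J$ gives $v\ne0$. Otherwise $\dot\theta=\mathcal F\theta-\omega$ and $\mathcal H\theta=0$. Observability of $(\mathcal F,\mathcal H)$ would force $\theta=0$ outside the intervals $J_j$, so all the integrals in (18) would vanish.

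*Step 4: excitation.* Consider an input on $[0,T_1]$ that equals $\bar u+Ev$ on each $J$, with $v\ne0$, and equals $\bar u$ elsewhere. We show that it makes $\Sigma$ observable. Let $(\eta',\chi')$ be a free solution with zero output. If $\chi'=0$, then $\eta'=0$ by observability of $(\mathcal F,\mathcal H)$.

If $\chi'\neq0$, choose a pair with $\Gamma(\chi')E$ invertible on $J$. Let $(\bar\eta,\chi')$ be the free solution for the constant input $\bar u$ that agrees with $(\eta',\chi')$ just before $J$. Its output is analytic and vanishes on an interval, so it vanishes identically. On $J$, the difference $\eta'-\bar\eta$ then solves (11) with $\chi'$ in place of $\chi$, with $\omega=0$, and with zero initial value. The corresponding equations (17) give $v=0$, a contradiction.

The inputs obtained by choosing one element of each $\mathcal O_J$ form a sequentially weak-$*$ compact set that is bounded in $W^{s,\infty}$. Their Gramians on $[0,T_1]$ therefore have a common positive lower bound, independent of $V$.

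*Step 5: concatenation.* On the block $[jT_1,(j+1)T_1]$, use the construction for the family $V(jT_1+\cdot)$. Keep $v$, and multiply $\theta$ and $\omega$ by $\alpha^{jT_1/T_0}$. By (10), equations (11) then hold on $[0,\infty)$.

Every window of length $T=2T_1$ contains a block. Over such windows, the transition matrices of $\Sigma$ and their inverses are uniformly bounded. Hence $\bar u+\tilde u\in\mathcal U_s(M,T,\delta)$, with $M$ and $\delta$ independent of $V$.

Finally, if $\sum_i\kappa_i=0$, the lemma only asserts that some class is nonempty. In that case, use a fixed nonzero smooth $v$ supported in each $J$, and apply Step 4 on every block. ∎

## References

[1] S. Berkane, D. Theodosis, T. Hamel, and D. V. Dimarogonas, "State estimation for linear systems with quadratic outputs," arXiv:2312.10684, 2023.

[2] M. Fliess and I. Kupka, "A finiteness criterion for nonlinear input-output differential systems," *SIAM J. Control Optim.*, vol. 21, 1983.

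[3] P. Jouan, "Immersion of nonlinear systems into linear systems modulo output injection," *SIAM J. Control Optim.*, vol. 41, 2003.

[4] J. Back and J. H. Seo, "Immersion of non-linear systems into linear systems up to output injection: Characteristic equation approach," *Int. J. Control*, vol. 77, 2004.

[5] D. Di Martino, A. Germani, C. Manes, and P. Palumbo, "State observation for systems with linear state dynamics and polynomial output," in *Proc. IEEE CDC*, 2004, pp. 3886–3891.

[6] D. Theodosis, S. Berkane, and D. V. Dimarogonas, "State estimation for a class of linear systems with quadratic output," arXiv:2006.02688, 2020.

[7] B. Yi, R. Ortega, O. Zarina, A. Bobtsov, and A. Pyrkin, "Two new algebraic observers for non-uniformly observable state-affine systems," arXiv:2612.43248.

[8] L. Brivadis, J.-P. Gauthier, L. Sacchelli, and U. Serres, "New perspectives on output feedback stabilization at an unobservable target," arXiv:2011.12395, 2020.

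[9] P. Bernard and V. Andrieu, "Luenberger observers for nonautonomous nonlinear systems," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[10] S. Berkane, "Uniform observability criteria for linear time-varying systems," arXiv:2610.34581, 2026.

[11] M. Shinbrot, "On the analysis of linear and nonlinear systems," *Trans. ASME*, vol. 79, 1957.

[12] J. Jouffroy and J. Reger, "Finite-time simultaneous parameter and state estimation using modulating functions," in *Proc. IEEE Conf. Control Applications*, 2015.

[13] P. Brunovský, "A classification of linear controllable systems," *Kybernetika*, vol. 6, 1970.

[14] I. J. Schoenberg, *Cardinal Spline Interpolation*. SIAM, 1973.

[15] L. M. Silverman, "Inversion of multivariable linear systems," *IEEE Trans. Autom. Control*, vol. 14, 1969.

[16] M. Fu and B. R. Barmish, "Adaptive stabilization of linear systems via switching control," *IEEE Trans. Autom. Control*, vol. 31, 1986.

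[17] R. E. Kalman and R. S. Bucy, "New results in linear filtering and prediction theory," *J. Basic Eng.*, vol. 83, 1961.

[18] T. Hamel and C. Samson, "Position estimation from direction or range measurements," *Automatica*, vol. 82, 2017.
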